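\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\DeclareMathOperator{\aut}{aut}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\po}{po}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TS}{\phi_{\mathrm{TS}}}

\title{Type Size Codes for Erd\H{o}s--R\'enyi Structures:\\ Optimal Rates in the Dense and Sparse Regimes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study universal one-to-one compression of an unlabeled Erd\H{o}s--R\'enyi graph with $n$ vertices and unknown edge probability $p$, at a fixed overflow probability. For fixed $p$, Iri gave an upper bound on the coding length of the Type Size code. For fixed $p\neq 1/2$ we lower this bound by $\frac12\ln\binom n2$ nats and prove a converse that matches up to $O(1)$. We then let $p$ vanish. When $p=c/n$, the Type Size code is not even first-order optimal. We give a refinement that, for every $p$, is within $2\ln n+O(1)$ nats of the best code designed for that $p$. We determine the optimal length through its Gaussian term when $p\to0$ and $np\to\infty$, and when $p=c/n$ with $c\ne1$ fixed. For $c=1$ we find the leading term. The optimal length is $n^{\beta(c)+o(1)}$ with $0<\beta(c)<1$ for $c<1$, is asymptotic to $(0.574\ldots)\,n/\sqrt{\ln n}$ nats for $c=1$, and has order $n\ln n$ for $c>1$.
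\end{abstract}

\section{Introduction}
When a large network is stored or transmitted, the names of its vertices are often of no interest. It is then enough to encode its isomorphism class, called its \emph{structure}. This can save up to $\ln n!$ nats on a graph with $n$ vertices. For a graph of bounded average degree, that is comparable to the whole description.

Choi and Szpankowski \cite{CS} found the entropy of the structure of the Erd\H{o}s--R\'enyi graph $G(n,p)$ when $p$ and $1-p$ are much larger than $(\ln n)/n$. There are related results for small-world graphs \cite{KLPS} and block models \cite{Han}. All of them rely on the graph having no symmetries with high probability. For bounded average degree, Aldous and Ross \cite{AR} and Delgosha and Anantharam \cite{DA} study graphs whose vertices carry names or labels. Paton et al.\ \cite{Paton} compare labeled and unlabeled entropies. They note that the uniform distribution on sparse structures with a given number of edges has the same leading entropy as its labeled counterpart. That distribution is very different from the structure of $G(n,c/n)$.

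We consider one-to-one codes, which need not be prefix-free. Their optimal rates for a known memoryless source are given by Kontoyiannis and Verd\'u \cite{KV}. For an unknown source, Kosut and Sankar \cite{KS} introduced the Type Size (TS) code. The work closest to ours is that of Iri \cite{Iri}, who applied the TS code to structures, taking the number of edges as the type. Put $m=\binom n2$. The main theorem of \cite{Iri} states that, for fixed $p$, with probability at least $1-\epsilon$ the length of this code is at most
\begin{equation}\label{eq:iri}
mH(p)+\sigma(p)\sqrt m\,Q^{-1}(\epsilon)-\ln n!+O(1)
\end{equation}
nats. Here $H(p)$ and $\sigma^2(p)$ are the entropy and varentropy of a Bernoulli$(p)$ variable, and $Q$ is the standard normal tail.

We improve this theorem in two ways. First, for fixed $p\ne1/2$, we show that $\frac12\ln m$ can be subtracted from \eqref{eq:iri}, and that no code does better by more than a constant. This is the analogue for structures of the results of \cite{KV,KS} on binary sequences, and its proof is short.

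Our main contribution concerns sparse graphs. Their automorphism groups are large, and structures with the same number of edges can have very different probabilities. For $p=c/n$ with $c$ fixed, the TS code uses $(c/2+o(1))n\ln n$ nats, as if the labels had been kept. We refine it by ranking each type class by symmetry. The refined code does not depend on $p$. For fixed $c$ and $\epsilon$, its length and the optimal length are both
\[
\begin{cases}
\Phi_n(c)+\sqrt{V_n(c)}\,\big(Q^{-1}(\epsilon)+o(1)\big), & c<1,\\[2pt]
(0.574\ldots)\,n/\sqrt{\ln n}+O(n/\ln n), & c=1,\\[2pt]
\nu n\ln n+bn+\Phi_n(c)+\tau\sqrt n\ln n\,\big(Q^{-1}(\epsilon)+o(1)\big), & c>1.
\end{cases}
\]
The constants $\nu,b,\tau$ are explicit functions of $c$. The terms $\Phi_n(c)$ and $V_n(c)$ are explicit sums over trees, both of size $n^{\beta(c)+o(1)}$ with $0<\beta(c)<1$. We also find the Gaussian term between constant degree and the connectivity threshold. To our knowledge these expansions are new. The supercritical case uses known descriptions of the giant component \cite{Puh,DLP,VZ}, and the critical constant involves a constant of Olsson and Wagner \cite{OW}. As in \cite{Iri}, we are concerned with rates and make no claim of computational efficiency.

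Section \ref{sec:prelim} sets up the problem. Section \ref{sec:code} describes the codes and the sizes of the type classes. The main theorem is stated in Section \ref{sec:main} and proved in Section \ref{sec:proof}, and Section \ref{sec:concl} lists the cases left open. The appendices prove two lemmas and state the results on random graphs that we quote.

\section{Preliminaries}\label{sec:prelim}
Entropies and lengths are in nats. We write whp for ``with probability tending to one'', and $Z_n=O_P(s_n)$ if $Z_n/s_n$ is bounded in probability. For a graph $C$, let $|C|$, $j(C)$ and $\aut C$ be its numbers of vertices, edges and automorphisms. Its \emph{core} is what remains after repeatedly deleting vertices of degree at most one.

Let $\mathcal S(n)$ be the set of structures on $n\geq2$ vertices. Let $G\sim G(n,p)$ with $0<p<1$, let $S$ be its structure, and put $J=j(S)$. The law of $S$ and its information content are
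\begin{equation}\label{eq:law}
P(S)=\frac{n!}{\aut S}\,p^{j(S)}(1-p)^{m-j(S)},\qquad \imath(S)=-\ln P(S).
\end{equation}
For $p\le 1/2$ put $\theta=\ln\frac{1-p}{p}$, so that $\sigma(p)=\theta\sqrt{p(1-p)}$.

A code is an injection $\phi:\mathcal S(n)\to\{0,1\}^*$. For $0<\epsilon<1$, its $\epsilon$-coding rate, as in \cite{Iri}, and the corresponding length in nats are
\[
R_n(\epsilon,\phi,p)=\frac1m\min\{k:\PP(|\phi(S)|\ge k)\le\epsilon\},\qquad
L_n(\epsilon,\phi,p)=(m\ln2)\, R_n(\epsilon,\phi,p).
\]
Let $L_n^*(\epsilon,p)$ be the minimum of $L_n(\epsilon,\phi,p)$ over all codes, including those that depend on $p$.

A list of $\mathcal S(n)$ defines a code, which gives the $i$th entry the $i$th binary string, of length $\lfloor\log_2 i\rfloor$. If the shortest initial segment of probability at least $1-\epsilon$ has $M$ entries, then $\ln M\le L_n\le\ln 2M$. The same bounds hold for $L_n^*$, with $M$ the least size of any set of probability at least $1-\epsilon$. We use the following standard consequence (compare \cite{KV}).

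\begin{Lemma}\label{lem:spec}
Fix $\epsilon$ and suppose $s_n/\ln n\to\infty$. If $(\imath(S)-a_n)/s_n$ converges in law to a standard normal, then $L_n^*=a_n+s_n(Q^{-1}(\epsilon)+o(1))$. If $\imath(S)=a_n+O_P(s_n)$, then $L_n^*=a_n+O(s_n)$.
\end{Lemma}
\begin{proof}
The set $\{\imath\le x\}$ has at most $e^x$ elements, so $L_n^*\le x+\ln2$ if $\PP(\imath\le x)\ge1-\epsilon$. A set with at most $e^x/n$ elements has probability at most $\PP(\imath\le x)+1/n$, so $L_n^*\ge x-\ln n$ if $\PP(\imath\le x)<1-\epsilon-1/n$. Both claims follow.
\end{proof}

\section{Type Size Code}\label{sec:code}
\subsection{The Code and Its Refinement}
The type class $\mathcal T_S$ consists of the structures with $j(S)$ edges. The TS code $\TS$ of \cite{Iri} lists $\mathcal S(n)$ by nondecreasing $|\mathcal T_S|$. Here and below, ties are broken arbitrarily.

Order each type class by nondecreasing number of automorphisms, and let $r(S)$ be the position of $S$ within its class. Form a second list of $\mathcal S(n)$, by nondecreasing $r(S)$. The \emph{refined TS code} $\psi$ reads the two lists alternately and skips repetitions. It depends on neither $p$ nor $\epsilon$. Interleaving two lists is a device used for binary sequences in \cite{KS}.

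\begin{Theorem}\label{thm:oracle}
For all $n$, $p$ and $\epsilon$,
\[
L_n(\epsilon,\psi,p)\le\min\big\{L_n(\epsilon,\TS,p)+\ln2,\ \ L_n^*(\epsilon,p)+\ln(4m+4)\big\}.
\]
\end{Theorem}
\begin{proof}
Interleaving at most doubles the position of an entry of either list, so it costs at most one bit. This gives the first bound.

Let $\mathcal A$ be a smallest set of probability at least $1-\epsilon$. By \eqref{eq:law}, $r$ orders each class by nonincreasing probability, whatever $p$ is. Hence, within each class, $\{r\le|\mathcal A|\}$ has at least as much probability as $\mathcal A$. This set is an initial segment of the second list with at most $(m+1)|\mathcal A|$ entries. So $L_n(\epsilon,\psi,p)\le\ln(4(m+1)|\mathcal A|)$, while $L_n^*\ge\ln|\mathcal A|$.
\end{proof}

\subsection{Type Class Size}
Let $N(n,j)$ be the number of structures with $j$ edges, and put $\Lambda_j=\binom mj/n!$. Clearly $N(n,j)=N(n,m-j)\ge\Lambda_j$. We need two classical facts.

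\begin{Theorem}[\cite{LW,Wright}]\label{thm:wright}
The number $N(n,j)$ is nondecreasing in $j$ for $j\le m/2$. If $j\le m/2$ and $2j/n-\ln n\to\infty$, then $N(n,j)=(1+o(1))\Lambda_j$.
\end{Theorem}

When $j$ is of order $n$, the classes are far larger than $\Lambda_j$ (compare \cite{Paton}). This has the following effect on the TS code.

\begin{Proposition}\label{prop:fail}
For fixed $c>0$ and $\epsilon$, we have $L_n(\epsilon,\TS,c/n)=(c/2+o(1))\,n\ln n$.
\end{Proposition}
\begin{proof}
Let $n_0=\lfloor n/\ln n\rfloor$. Adding isolated vertices to structures on $n_0$ vertices gives
\[
\frac1{n_0!}\binom{\binom{n_0}2}{j}\le N(n,j)\le\binom mj .
\]
Thus $\ln N(n,j)\sim j\ln n$, uniformly for $j/n$ in a compact subset of $(0,\infty)$. Now $J/n\to c/2$ in probability. So for each fixed $0<a<c/2$, whp the whole class with $\lfloor an\rfloor$ edges precedes $S$ in the TS list. On the other hand, the position of $S$ is at most $(m+1)N(n,J)$.
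\end{proof}

\section{Main Result}\label{sec:main}
Let $Y_\lambda$ be a Poisson variable with mean $\lambda$ and mass function $\po_\lambda$, and put $\imath_\lambda(x)=-\ln\po_\lambda(x)$. Its entropy and varentropy are $h(\lambda)=\E\,\imath_\lambda(Y_\lambda)$ and $v(\lambda)=\Var\imath_\lambda(Y_\lambda)$.

Put $c=np$ and $q=ce^{-c}$. Throughout, $T$ ranges over finite unlabeled trees. Define
\[
w_T=\frac{q^{|T|}}{\aut T},\qquad \lambda_T=\frac{w_T}{p},\qquad
\Phi_n(c)=\sum_T h(\lambda_T),\qquad V_n(c)=\sum_T v(\lambda_T),
\]
and
\[
\beta(c)=\inf\Big\{s>0:\sum_T w_T^s<\infty\Big\}.
\]
There are $O(\alpha^k)$ trees with $k$ vertices, where $\alpha=2.955\ldots$ and $\ln\alpha=1.083\ldots$ \cite{Otter}.

\begin{Lemma}\label{lem:beta}
Fix $c>0$ with $c\ne1$, and put $I=c-1-\ln c>0$. Then $\Phi_n(c)$ and $V_n(c)$ are both $n^{\beta(c)+o(1)}$, and
\[
\frac1{1+I}\le\beta(c)\le\frac{\ln\alpha}{\ln\alpha+I}.
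\]
Moreover, for $q$ in a compact subset of $(0,1/e)$, there is $s\in(0,1)$ such that $\sum_T|T|w_T^s$ converges uniformly.
\end{Lemma}
\begin{proof}
See Appendix \ref{app:beta}.
\end{proof}

For $c>1$, let $\rho\in(0,1)$ solve $1-\rho=e^{-c\rho}$, and put $d=c(1-\rho)$. Then $d<1$ and $de^{-d}=q$. For a rooted unlabeled tree $t$ put $w_t=q^{|t|}/\aut t$, where automorphisms must fix the root. Define
\begin{align*}
\nu&=(c-1)\rho-\tfrac12c\rho^2, & \tau^2&=\rho(1-\rho)+c\rho\big(\tfrac32\rho-1\big),\\
A&=\sum_t\E\ln(Y_{w_t}!), & b&=(\nu+\rho)(1-\ln c)+\rho(1-d+A).
\end{align*}
Substituting $c=-\rho^{-1}\ln(1-\rho)$ gives $\tau^2=\sum_{i\ge2}\big(\frac3{2i}-\frac1{i+1}\big)\rho^{i+1}>0$, and we take $\tau>0$. We show in Section \ref{sec:super} that $A$ is finite.

\begin{Theorem}\label{thm:main}
Fix $\epsilon\in(0,1)$ and put $z=Q^{-1}(\epsilon)$. Let $p=p(n)$, and let $L_n$ denote either the optimal length $L_n^*(\epsilon,p)$ or the length $L_n(\epsilon,\psi,p)$ of the refined TS code.
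\begin{enumerate}
\item[(a)] If $np-\ln n\to\infty$ and $p\le\frac12-\delta$ for a fixed $\delta>0$, then
\[
L_n=mH(p)+\sigma(p)\sqrt m\,z-\ln n!-\tfrac12\ln(mp)+O\big(\ln(1/p)\big).
\]
The same holds for $L_n(\epsilon,\TS,p)$.
\item[(b)] If $np\to\infty$ and $np\le2\ln n$, then
\[
L_n=mH(p)-\ln n!+\E\ln\aut S+\sigma(p)\sqrt m\,(z+o(1)).
\]
\item[(c)] If $p=c/n$ with $0<c<1$ fixed, then
\[
L_n=\Phi_n(c)+\sqrt{V_n(c)}\,(z+o(1)).
\]
\item[(d)] If $p=1/n$, then
\[
L_n=\frac{4(1+\mu)^{3/2}}{3\sqrt{2\pi}}\,\frac n{\sqrt{\ln n}}+O\Big(\frac n{\ln n}\Big),
\]
where $\mu=0.05229\ldots$ is the constant in (R6) of Appendix \ref{app:quoted}.
\item[(e)] If $p=c/n$ with $c>1$ fixed, then
\[
L_n=\nu\,n\ln n+b\,n+\Phi_n(c)+\tau\sqrt n\,\ln n\,(z+o(1)).
\]
\end{enumerate}
\end{Theorem}

Taking complements gives the corresponding statements for $p>1/2$. For fixed $p\ne1/2$ the error in (a) is $O(1)$, so \eqref{eq:iri} exceeds the true length by $\frac12\ln m+O(1)$. For $p=1/2$ the bound \eqref{eq:iri} cannot be improved, because every structure has probability at most $n!\,2^{-m}$.

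Since $\nu<c/2$, Proposition \ref{prop:fail} shows that the original TS code misses the leading term in each of (c), (d) and (e). By Lemma \ref{lem:beta}, the term $\Phi_n(c)$ in (e) is of larger order than the Gaussian term when $I<1$, for example when $1<c\le3$.

The first three terms in (b) are exactly the structural entropy $\E\,\imath(S)$. The proof also gives this entropy at constant average degree $c\ge1$, outside the range of \cite{CS}.

\begin{Corollary}\label{cor:entropy}
For $p=c/n$ with $c>1$ fixed, $\E\,\imath(S)=\nu n\ln n+bn+\Phi_n(c)+o(\sqrt n\ln n)$. For $p=1/n$, $\E\,\imath(S)$ has the expansion in Theorem \ref{thm:main}(d).
\end{Corollary}

\section{Proof of Theorem}\label{sec:proof}
Part (a) is proved by counting. For the other parts, Lemma \ref{lem:spec} and Theorem \ref{thm:oracle} reduce the task to finding the asymptotic behavior of $\imath(S)$. The labels (R1)--(R6) refer to Appendix \ref{app:quoted}.

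\subsection{Above the Connectivity Threshold}
Let $j^*$ be the least $j$ with $\PP(J\le j)\ge1-\epsilon$. The Berry--Esseen theorem for $J$ has error $O((mp)^{-1/2})$, so
\begin{equation}\label{eq:jstar}
j^*=mp+z\sqrt{mp(1-p)}+O(1).
\end{equation}

\emph{Achievability.} For large $n$ and all $j\le j^*$, we have $\Lambda_{j+1}/\Lambda_j=(m-j)/(j+1)\ge1+\delta$. Put $i=\lceil\ln m/\ln(1+\delta)\rceil$. Theorem \ref{thm:wright} gives $N(n,j)\sim\Lambda_j$ uniformly for $j^*-i\le j\le j^*$. For smaller $j$ it gives $N(n,j)\le N(n,j^*-i)\le2\Lambda_{j^*}/m$. Therefore $\sum_{j\le j^*}N(n,j)=O(\Lambda_{j^*})$.

If $j^*<j<m-j^*$, then $N(n,j)\ge(1+\delta)\Lambda_{j^*}>N(n,j^*)$. So the structures with $\min(j,m-j)\le j^*$ form an initial segment of the TS list. This segment has probability at least $1-\epsilon$, and hence
\[
L_n(\epsilon,\TS,p)\le\ln\Lambda_{j^*}+O(1).
\]
By Theorem \ref{thm:oracle}, the same bound holds for $\psi$.

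\emph{Converse.} Let $\mathcal A$ have probability at least $1-\epsilon$, and put $k=j^*-1$. Since $\PP(J>k)>\epsilon$,
\[
\PP(S\in\mathcal A,\ J\ge k)\ge\PP(J\ge k)-\epsilon>\binom mk p^k(1-p)^{m-k}.
\]
Each structure with at least $k$ edges has probability at most $n!\,p^k(1-p)^{m-k}$. Thus $|\mathcal A|\ge\Lambda_k$, and $L_n^*\ge\ln\Lambda_{j^*-1}$.

Finally, for $j\in\{j^*-1,j^*\}$, Stirling's formula, Taylor's formula and \eqref{eq:jstar} give
\begin{align*}
\ln\binom mj&=mH(j/m)-\tfrac12\ln(mp)+O(1)\\
&=mH(p)+\theta(j-mp)-\tfrac12\ln(mp)+O(1)\\
&=mH(p)+\sigma(p)\sqrt m\,z-\tfrac12\ln(mp)+O(\ln(1/p)).
\end{align*}
This proves (a).

\subsection{Slowly Growing Degree}
By \eqref{eq:law},
\begin{equation}\label{eq:linear}
\imath(S)=mH(p)+\theta(J-mp)-\ln n!+\ln\aut S .
\end{equation}
The term $\theta(J-mp)$ is asymptotically normal with variance $m\sigma^2(p)$, and $\theta\sim\ln n$. So (b) follows once we show that $\Var\ln\aut S=o(mp\ln^2n)$.

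Fix a pair $e$ of vertices. Let $G^+$ and $G^-$ be $G$ with $e$ made present and absent, respectively. The stabilizer of $e$ is the same subgroup in the automorphism groups of $G^+$ and $G^-$. Hence $\aut G^+/\aut G^-=o^+/o^-$, where $o^\pm\in[1,m]$ is the size of the orbit of $e$ under the automorphisms of $G^\pm$. The Efron--Stein inequality now gives, for every $p$,
\begin{equation}\label{eq:ES}
\Var\ln\aut S\le mp(1-p)(\ln m)^2\big(\PP(o^+>1)+\PP(o^->1)\big).
\end{equation}

Call a pair \emph{moved} if some automorphism of $G$ maps it to another pair. By symmetry, the expected numbers of moved edges and moved non-edges are $mp\,\PP(o^+>1)$ and $m(1-p)\PP(o^->1)$.

At most $n=o(mp)$ edges lie outside the core. By the Chernoff bound and a union bound, whp every vertex set $B$ spans $p\binom{|B|}2+o(mp)$ edges. So whp the core has $n-o(n)$ vertices. By (R2), whp every automorphism fixes the core pointwise. Thus whp at most $n$ edges and $o(m)$ non-edges are moved. By the Cauchy--Schwarz inequality, the exceptional event contributes $o(mp)$ to the first expectation, and it clearly contributes $o(m)$ to the second. Both probabilities in \eqref{eq:ES} therefore tend to zero. This proves (b).

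\subsection{A Poisson Factorization}
For $c\le1$ we compare the component counts with independent Poisson variables. This follows the general approach of Arratia and Tavar\'e \cite{AT}, with components counted by isomorphism type. We need some estimates for one Poisson variable.

\begin{Lemma}\label{lem:poisson}
Write $y^+=\max(y,0)$. For $\lambda>0$ and integers $x\ge0$,
\begin{gather}
0\le\imath_\lambda(x)\le1+\tfrac12\ln(1+x)+(x-\lambda)^2/\lambda,\label{eq:P1}\\
0\le\imath_\lambda(x)-x\,(-\ln\lambda)^+\le\lambda+x+x(x-1)/\lambda.\label{eq:P2}
\end{gather}
Let $r\in\{1,2,3\}$ and fix $s\in(0,1)$. Uniformly in $\lambda>0$, the moment $\E\,\imath_\lambda(Y_\lambda)^r$ is both $O(\ln^r(2+\lambda))$ and $O(\lambda^s)$, and $0\le\lambda h'(\lambda)=O(\lambda^s)$. The functions $h$ and $v$ are bounded away from zero on $[1,\infty)$.
\end{Lemma}
\begin{proof}
See Appendix \ref{app:poisson}.
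\end{proof}

For a connected structure $C$, let $X_C$ be the number of components of $S$ isomorphic to $C$, and put
\[
\lambda_C=\frac{q^{|C|}p^{\,j(C)-|C|}}{\aut C}.
\]
For trees this agrees with the earlier definition. Call $C$ \emph{cyclic} if it is not a tree. Let $U$ be the number of vertices in cyclic components, and put $\xi=\sum_{C\text{ cyclic}}(j(C)-|C|)X_C$.

\begin{Lemma}\label{lem:factor}
Suppose that $c=np\le1$ is bounded away from zero. Then
\begin{equation}\label{eq:factor}
P(S)=\kappa_n\sqrt n\,(1-p)^{-j(S)}\prod_T\po_{\lambda_T}(X_T)\prod_{C\text{ cyclic}}\frac{\lambda_C^{X_C}}{X_C!},
\end{equation}
where $\kappa_n$ does not depend on $S$ and lies between two positive constants. Consequently,
\begin{equation}\label{eq:treesum}
\imath(S)=\sum_T\imath_{\lambda_T}(X_T)+O\big((1+U+\xi)\ln n\big).
\end{equation}
\end{Lemma}
\begin{proof}
Since $\aut S=\prod_CX_C!\,(\aut C)^{X_C}$, we have
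\[
\prod_C\frac{\lambda_C^{X_C}}{X_C!}=\frac{n^ne^{-cn}p^{j(S)}}{\aut S}.
\]
Cayley's formula says that $\sum_{|T|=k}1/\aut T=k^{k-2}/k!$. The classical identity $\sum_kk^{k-2}q^k/k!=c-c^2/2$, valid for $c\le1$, then gives $\sum_T\lambda_T=n(1-c/2)$. So \eqref{eq:law} becomes \eqref{eq:factor} with
\[
\kappa_n=n!\,n^{-n-1/2}e^{n}\cdot e^{cn/2}(1-p)^m .
\]
Both factors are of order one. For \eqref{eq:treesum}, note that $j(S)\le n+\xi$. Also, the negative logarithm of the last product in \eqref{eq:factor} lies between $0$ and $\ln U!+U\ln(1/q)+\xi\ln(1/p)$.
\end{proof}

\subsection{The Subcritical Case}
The next lemma proves (c), because $V_n(c)$ grows as a positive power of $n$. Its first assertion will be used for (e).

\begin{Lemma}\label{lem:sub}
If $c=np$ tends to a limit in $(0,1)$, then $\imath(S)=\Phi_n(c)+O_P(\sqrt n)$. If $c\in(0,1)$ is fixed, then $(\imath(S)-\Phi_n(c))/\sqrt{V_n(c)}$ converges in law to a standard normal.
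\end{Lemma}
\begin{proof}
By (R1), whp $\xi=0$, and the error in \eqref{eq:treesum} is $O_P(\ln n)$. There are at most $k^k$ labeled connected unicyclic graphs on $k$ vertices. So the sum of $\lambda_C$ over unicyclic $C$ of order $k$ is at most $(eq)^k$, and $eq$ is bounded away from $1$. Let $\lambda_\circ=O(1)$ be the sum over all orders. Call a tree \emph{large} if it has more than $\lceil\ln\ln n\rceil$ vertices, and \emph{small} otherwise.

\emph{Small trees.} There are $O(\ln^2n)$ small trees. Summing \eqref{eq:factor} over all the other counts gives
\[
\PP(X_T=x,\ \xi=0)=O(\sqrt n)\po_{\lambda_T}(x).
\]
A union bound over small $T$ and $0\le x\le n$ shows that whp $\imath_{\lambda_T}(X_T)\le2\ln n$ for every small $T$. Together with Lemma \ref{lem:poisson}, this shows that small trees contribute $O(\ln^4n)$ to $\Phi_n$, to $V_n$, and whp to the sum in \eqref{eq:treesum}.

\emph{Large trees are asymptotically independent.} Let $C$ range over all trees and connected unicyclic structures, except the single vertex. Let $\Pi$ be the law under which these $X_C$ are independent Poisson variables with means $\lambda_C$. Put $W=\sum_C|C|X_C$, and note that $J=\sum_Cj(C)X_C\le W$.

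When $\xi=0$, these counts determine $S$, which has $n-W$ isolated vertices. By \eqref{eq:factor}, their law restricted to $\{\xi=0\}$ has density
\[
f=\kappa_ne^{\lambda_\circ}(1-p)^{-J}\,g(n-W),\qquad g(x)=\sqrt n\,\po_{ne^{-c}}(x),
\]
with respect to $\Pi$. Here $g$ vanishes at negative integers. Fourier inversion shows that $g=O(1)$ and $|g(x+1)-g(x)|=O(n^{-1/2})$, uniformly on $\mathbb Z$.

Let $W'$ be the contribution of the large trees to $W$. Under $\Pi$, the mean and variance of $J$ are $O(n)$, and
\[
\Var W'=\sum_{T\text{ large}}|T|^2\lambda_T\le\frac nc\sum_{k>\ln\ln n}(eq)^k=o(n).
\]
Obtain $f_0$ from $f$ by replacing $J$ with $\E_\Pi J$ and $W'$ with $\lfloor\E_\Pi W'\rfloor$. Then $f-f_0\to0$ in $\Pi$-probability. Both functions are uniformly bounded, since $J\le n$ wherever $f\ne0$. Hence $\E_\Pi|f-f_0|\to0$. Moreover, $\E_\Pi f=\PP(\xi=0)\to1$, and $f_0$ does not depend on the counts of large trees. So the joint law of those counts in $G(n,p)$ is within $o(1)$, in total variation, of their law under $\Pi$.

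\emph{The sum.} It remains to consider $\sum_{T\text{ large}}\imath_{\lambda_T}(X_T)$ under $\Pi$. Its terms are independent, its mean is $\Phi_n+O(\ln^4n)$, and its variance is $V_n+O(\ln^4n)$. Lemmas \ref{lem:beta} and \ref{lem:poisson} give $V_n=O(n)$, so Chebyshev's inequality proves the first assertion.

Now fix $c$. For every $s\in(\beta,1)$, the third absolute central moments of the terms sum to $O(\sum_T\lambda_T^s)=O(n^s)$. Since $V_n=n^{\beta+o(1)}$, choosing $s<3\beta/2$ verifies Lyapunov's condition. This proves the second assertion.
\end{proof}

\subsection{The Critical Case}
Let $p=1/n$, $\ell=\ln n$ and $\eta=1+\mu<2$. By (R1), the error in \eqref{eq:treesum} is $O_P(n^{2/3}\ell)$. We simplify the sum in \eqref{eq:treesum} in four steps. Each changes it by a quantity with expected absolute value $O(n/\ell)$.

Here $\lambda_T=ne^{-|T|}/\aut T$. Let $X_{(k)}$ and $\lambda_{(k)}$ be the sums of $X_T$ and $\lambda_T$ over $|T|=k$. Then
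\begin{equation}\label{eq:lk}
\lambda_{(k)}=\frac{nk^{k-2}e^{-k}}{k!}=\frac{n}{\sqrt{2\pi}}\,k^{-5/2}\big(1+O(1/k)\big).
\end{equation}
Let $r\in\{1,2\}$, and let $T_1,\dots,T_r$ have $u\le n$ vertices in total. The expected number of ordered $r$-tuples of distinct components of these types is $\lambda_{T_1}\cdots\lambda_{T_r}$ times
\[
e^u\Big(1-\frac1n\Big)^{un-u(u+3)/2+r}\ \prod_{i=0}^{u-1}\Big(1-\frac in\Big).
\]
This factor is at most $e^{2u/n}\le e^2$, and it is $1+O(\ell^4/n)$ when $u\le2\ell^2$. Consequently, for all $T$,
\begin{equation}\label{eq:mom1}
\E X_T\le e^2\lambda_T,\qquad \E X_T(X_T-1)\le e^2\lambda_T^2 .
\end{equation}
Since $\lambda_{(k)}\le n$, it also follows that, for $|T|\le\ell^2$ and $k\le\ell^2$,
\begin{equation}\label{eq:mom2}
\E(X_T-\lambda_T)^2=O(\ell^4\lambda_T),\qquad \E(X_{(k)}-\lambda_{(k)})^2=O(\ell^4n).
\end{equation}

First, discard the trees with $|T|\le\ell/2$. There are $O(\alpha^{\ell/2})=O(n^{0.55})$ of them. By \eqref{eq:P1} and \eqref{eq:mom2}, each contributes $O(\ell^4)$ in expectation.

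Second, replace each remaining term by
\[
X_T(-\ln\lambda_T)^+=X_T\,(|T|+\ln\aut T-\ell)^+ .
\]
By \eqref{eq:P2} and \eqref{eq:mom1}, the expected error is $O(\sum_{k>\ell/2}\lambda_{(k)})=O(n\ell^{-3/2})$.

Third, replace $\ln\aut T$ by $\mu|T|$. On trees of order $k$, the weights $\lambda_T/\lambda_{(k)}$ are the law of the structure of a uniform labeled tree. So (R6) and \eqref{eq:mom1} bound the expected error by $O(\sum_{k>\ell/2}\lambda_{(k)}\sqrt k)=O(n/\ell)$. We are left with $\sum_kX_{(k)}(\eta k-\ell)^+$, whose terms vanish for $k\le\ell/2$.

Fourth, replace $X_{(k)}$ by $\lambda_{(k)}$. The expected error from $k\le\ell^2$ is $O(\sqrt n\,\ell^6)$ by \eqref{eq:mom2}. The expected error from $k>\ell^2$ is $O(n/\ell)$ by \eqref{eq:lk} and \eqref{eq:mom1}.

The function $x^{-5/2}(\eta x-\ell)^+$ is unimodal with maximum $O(\ell^{-3/2})$, so its sum and its integral differ by $O(\ell^{-3/2})$. Using \eqref{eq:lk}, we conclude that
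\[
\imath(S)=\frac n{\sqrt{2\pi}}\int_{\ell/\eta}^\infty x^{-5/2}(\eta x-\ell)\,dx+O_P(n/\ell)
=\frac{4\eta^{3/2}}{3\sqrt{2\pi}}\,\frac n{\sqrt\ell}+O_P(n/\ell).
\]
This proves (d).

\subsection{The Supercritical Case}\label{sec:super}
Let $C_1$ be the largest component, with $n_1$ vertices and $J_1$ edges. Let $S'$ be the structure of the rest of the graph, and put $n'=n-n_1$ and $m'=\binom{n'}2$. Write $\imath'$ for information content under $G(n',p)$. By (R1), whp no other component is isomorphic to $C_1$. Then $\aut S=\aut C_1\cdot\aut S'$, and \eqref{eq:law} gives
\begin{equation}\label{eq:split}
\imath(S)=\imath'(S')+\ln\aut C_1+J_1\ln\frac nc-\ln\frac{n!}{n'!}-(m-m'-J_1)\ln(1-p).
\end{equation}

\emph{The last three terms.} By (R3), $n_1=\rho n+O_P(\sqrt n)$ and $J_1=(\nu+\rho)n+O_P(\sqrt n)$. We also have $(1-\rho)\ln(1-\rho)=-d\rho$ and $\nu+\rho=\frac c2(1-(1-\rho)^2)$. Hence
\begin{align*}
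J_1\ln(n/c)&=J_1\ln n-(\nu+\rho)n\ln c+O_P(\sqrt n),\\
\ln(n!/n'!)&=n_1\ln n-n_1-n'\ln(n'/n)+O_P(1)\\
&=n_1\ln n-\rho(1-d)n+O_P(\sqrt n),\\
-(m-m'-J_1)\ln(1-p)&=(\nu+\rho)n+O_P(\sqrt n).
\end{align*}

\emph{The symmetries of $C_1$.} Let $K$ be the core of $C_1$, and let $t_x$ be the rooted tree attached at a vertex $x\in K$. Restricting automorphisms to $K$ shows that
\[
\prod_{x\in K}\aut t_x\le\aut C_1\le\aut K\prod_{x\in K}\aut t_x .
\]
By (R5), $\ln\aut K=O_P(1)$.

Let $\mathbf t$ be a Galton--Watson tree with Poisson$(d)$ offspring. It is isomorphic to a given rooted tree $t$ with probability $d^{|t|-1}e^{-d|t|}/\aut t=w_t/d$. So the number $B_t$ of its root branches of type $t$ is Poisson with mean $w_t$. Since $d<1$, both $|\mathbf t|$ and $\ln\aut\mathbf t\le|\mathbf t|^2$ have finite moments of all orders. Taking expectations in
\[
\ln\aut\mathbf t=\sum_t\big(\ln B_t!+B_t\ln\aut t\big)
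\]
gives $\E\ln\aut\mathbf t=A+d\,\E\ln\aut\mathbf t$. Thus $A$ is finite. Since $\E|\mathbf t|=1/(1-d)$, the variable $\ln\aut\mathbf t-A|\mathbf t|$ has mean zero and finite variance.

Let $\omega_n\to\infty$. In the model of (R4), Chebyshev's inequality shows that whp
\[
\Big|\sum_{x\in K}\big(\ln\aut t_x-A|t_x|\big)\Big|\le\omega_n\sqrt{|K|}.
\]
By (R4), this also holds whp for $C_1$. Since $\omega_n$ is arbitrary and $\sum_x|t_x|=n_1$, we obtain
\[
\ln\aut C_1=A\rho n+O_P(\sqrt n).
\]

\emph{The other components.} Condition on $C_1$, with $|n_1-\rho n|\le n^{2/3}$. The rest of the graph is $G(n',p)$, conditioned on $C_1$ being the largest component. This event has probability $1-o(1)$, because $c'=n'p\to d<1$. Lemma \ref{lem:sub} holds along every such sequence $n'$, and hence uniformly. So $\imath'(S')=\Phi_{n'}(c')+O_P(\sqrt n)$.

To compare $\Phi_{n'}(c')$ with $\Phi_n(c)$, put
\[
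F(u)=\sum_Th\Big(\frac{u^{|T|}}{p\aut T}\Big).
\]
Then $\Phi_n(c)=F(q)$ and $\Phi_{n'}(c')=F(c'e^{-c'})$. By Lemmas \ref{lem:beta} and \ref{lem:poisson}, we may differentiate termwise, and $F'=O(n)$ on a fixed neighborhood of $q$. Moreover $c'=d+O_P(n^{-1/2})$, so $c'e^{-c'}=q+O_P(n^{-1/2})$. Therefore
\[
\imath'(S')=\Phi_n(c)+O_P(\sqrt n).
\]

Substituting these estimates in \eqref{eq:split} gives
\[
\imath(S)=(J_1-n_1)\ln n+bn+\Phi_n(c)+O_P(\sqrt n).
\]
By (R3), $(J_1-n_1-\nu n)/(\tau\sqrt n)$ converges in law to a standard normal. This proves (e) and completes the proof of Theorem \ref{thm:main}.\qed

\begin{proof}[Proof of Corollary \ref{cor:entropy}]
By \eqref{eq:linear} and \eqref{eq:ES}, $\Var\imath(S)=O(n\ln^2n)$ when $p=c/n$. For $c>1$, the variables
\[
\frac{\imath(S)-\nu n\ln n-bn-\Phi_n(c)}{\tau\sqrt n\ln n}
\]
converge in law to a standard normal and have bounded variances. They are therefore bounded in $L^2$, and their means tend to zero. For $c=1$, compare $\imath(S)=\E\,\imath(S)+O_P(\sqrt n\ln n)$ with the last display in the proof of (d).
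\end{proof}

\section{Conclusion and Future Work}\label{sec:concl}
For fixed $p\neq1/2$, the TS code is optimal up to a constant, and its length is smaller than the bound of \cite{Iri} by $\frac12\ln m+O(1)$. At constant average degree, sorting by type class size is no longer enough. Ranking each class by symmetry gives a universal code that attains all the expansions in Theorem \ref{thm:main}.

Theorem \ref{thm:oracle} holds for every $p$, but we have not evaluated the optimal length when $np\to0$, when $np$ is bounded and varies with $n$, or when $p$ approaches $1/2$. At $c=1$ we have not determined the dependence on $\epsilon$. It would also be interesting to find the exact cost of universality at constant degree, and an efficient code with the same expansions.

\appendix
\section{Proof of Lemma \ref{lem:beta}}\label{app:beta}
Let $0<s<1$. By Cayley's formula and H\"older's inequality,
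\[
q^{sk}\,\frac{k^{k-2}}{k!}\le\sum_{|T|=k}w_T^s\le\Big(\frac{q^kk^{k-2}}{k!}\Big)^s\,\#\{T:|T|=k\}^{1-s}=O\Big(\big((eq)^s\alpha^{1-s}\big)^k\Big).
\]
Since $eq=e^{-I}$, this gives both bounds on $\beta$. Taking $s$ close to $1$ gives the assertion on uniform convergence.

For $\beta<s<1$, Lemma \ref{lem:poisson} shows that $\Phi_n$ and $V_n$ are $O(\sum_T\lambda_T^s)=O(n^s)$. By the same lemma, the matching lower bounds follow if, for each $0<s<\beta$, at least $n^{s-o(1)}$ trees have $\lambda_T\ge1$. We construct these trees by a stopping rule like the one in Tunstall coding.

Since $s<\beta$, there is a finite set $\mathcal F$ of trees with $\sum_{T\in\mathcal F}w_T^s\ge1$. Give a word $(T_1,\dots,T_r)$ over $\mathcal F$ the weight $\prod_iw_{T_i}$. Put $y=(\ln n)^3/n$, with $n$ large. Start with the empty word, and repeatedly replace a word of weight at least $y$ by all its one-letter extensions. The process ends, because $w_T\le q<1$.

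The sum of the $s$th powers of the weights never decreases, so there are at least $y^{-s}$ final words. Each has weight at least $y\min_{\mathcal F}w_T$. Its weight is also at most $q^k$, where $k=\sum_i|T_i|$, and so $k=O(\ln n)$.

Fix a root in every member of $\mathcal F$. Turn each final word into a tree $T$ by joining consecutive roots by edges. The tree, together with its first and last roots, determines the word. So each tree arises from at most $k^2$ words. An automorphism that fixes these two roots fixes all the roots, and therefore $\aut T\le k^2\prod_i\aut T_i$. It follows that
\[
\lambda_T\ge\frac{ny\min_{T'\in\mathcal F}w_{T'}}{ck^2}\ge1
\]
for large $n$. We have produced $y^{-s}/O(\ln^2n)=n^{s-o(1)}$ such trees.\qed

\section{Proof of Lemma \ref{lem:poisson}}\label{app:poisson}
We have $\imath_\lambda(x)=\lambda-x\ln\lambda+\ln x!\ge0$. Both \eqref{eq:P1} and \eqref{eq:P2} are immediate for $x=0$. For $x\ge1$, \eqref{eq:P1} follows from $\ln x!\le x\ln x-x+1+\frac12\ln x$ and $\ln(x/\lambda)\le x/\lambda-1$. If $\lambda\le1$, the middle expression in \eqref{eq:P2} is $\lambda+\ln x!$, and $\ln x!\le x(x-1)$. If $\lambda>1$, it is at most $\lambda+x\ln(x/\lambda)\le\lambda+x^2/\lambda$. This proves \eqref{eq:P2}.

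For $\lambda\ge1$, the moments of $(Y_\lambda-\lambda)^2/\lambda$ are bounded, so \eqref{eq:P1} gives $\E\,\imath_\lambda(Y_\lambda)^r=O(\ln^r(2+\lambda))$. For $\lambda\le1$, we have $\imath_\lambda(x)\le\lambda+x^2\ln(e/\lambda)$ and $\E Y_\lambda^{2r}=O(\lambda)$, so $\E\,\imath_\lambda(Y_\lambda)^r=O(\lambda\ln^r(e/\lambda))$. These two estimates give the stated moment bounds.

Differentiating $h(\lambda)=\lambda-\lambda\ln\lambda+\E\ln Y_\lambda!$ gives $h'(\lambda)=\E\ln((Y_\lambda+1)/\lambda)$. Since $\E[\lambda/(Y_\lambda+1)]\le1$, Jensen's inequality yields $0\le h'(\lambda)\le\ln(1+1/\lambda)$. Hence $\lambda h'(\lambda)=O(\lambda^s)$, and $h\ge h(1)>0$ on $[1,\infty)$.

Finally, $v$ is continuous and positive. By Stirling's formula, $\imath_\lambda(Y_\lambda)-\frac12\ln(2\pi\lambda)$ converges in law to $Z^2/2$ as $\lambda\to\infty$, where $Z$ is standard normal. Fatou's lemma, applied to the squared difference of two independent copies, gives $\liminf_{\lambda\to\infty} v(\lambda)\ge1/2$.\qed

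\section{Quoted Results on Random Graphs}\label{app:quoted}
We use the notation of Sections \ref{sec:main} and \ref{sec:proof}. Theorem numbers refer to the arXiv versions. In (R3)--(R5), $p=c/n$ with $c>1$ fixed.
\begin{enumerate}
\item[(R1)] \cite{Bol,JLR} If $np$ tends to a limit in $(0,1)$, then $U=O_P(1)$ and whp $\xi=0$. If $p=1/n$, then $U=O_P(n^{2/3})$ and $\xi=O_P(1)$. If $np=c>1$ is fixed, then whp the largest component is the unique component with more than one cycle.
\item[(R2)] \cite{Luc,LM} If $np\to\infty$ and $np\le2\ln n$, then whp the core of $G(n,p)$ has no nontrivial automorphism.
\item[(R3)] \cite[Theorem 2.2]{Puh} The vector $n^{-1/2}(n_1-\rho n,\ J_1-n_1-\nu n)$ converges in law to a centered Gaussian vector whose second coordinate has variance $\tau^2$.
\item[(R4)] \cite[Theorem 1]{DLP} There is a random multigraph of minimum degree at least two with the following property. Attach an independent Poisson$(d)$ Galton--Watson tree to each of its vertices. Then every graph property that holds whp for the resulting model holds whp for $C_1$.
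\item[(R5)] \cite[Theorem 1.5]{VZ} The core of the union of the components with more than one cycle has $O_P(1)$ automorphisms. By (R1), whp this is the core of $C_1$.
\item[(R6)] \cite[Theorem 2]{OW} For a uniform labeled tree on $k$ vertices, the logarithm of the number of automorphisms has mean $\mu k+O(1)$ and variance $O(k)$, where $\mu=0.0522901\ldots$.
\end{enumerate}

\end{document}
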